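\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,geometry,hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ER}{\exists\mathbb{R}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\n}{\mathbf{n}}
\newcommand{\Train}{\mathsf{Train}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\conv}{conv}

\begin{document}

\title{\textsc{Training a three-node neural network is $\ER$-hard for every tame activation function that is not piecewise linear}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
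Blum and Rivest proved that training a network of three threshold nodes on Boolean examples is $\NP$-complete, and they conjectured the same for logistic nodes. We prove that the logistic problem is complete for $\ER$, the class of the existential theory of the reals. It is therefore $\NP$-hard, but it is not in $\NP$ unless $\NP=\ER$. The hardness holds much more generally. Fix any fully connected architecture with at least two nodes in its first hidden layer, and any activation function definable in an o-minimal structure. If the activation function is not piecewise linear, then training is $\ER$-hard. This covers tanh, softplus, ELU, SiLU and GELU. If it is piecewise linear with rational coefficients, then training is in $\NP$. We also show, with no complexity assumption, that some Boolean functions of $d$ variables are computed by three logistic nodes, but only with weights of $2^{\Omega(d)}$ bits.
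\end{abstract}

\section{Introduction}

To train a neural network is to find weights with which it reproduces the labels of a given sample. The classical result on the cost of this task is due to Blum and Rivest \cite{BR}. They considered the smallest interesting network, which has two hidden threshold nodes and one output node, and proved that deciding whether it can fit a sample of Boolean vectors is $\NP$-complete. Since gradient methods need differentiable nodes, they asked what happens when the threshold is replaced by the logistic function, and conjectured that the problem remains $\NP$-complete.

A series of papers addressed variants of this question. DasGupta, Siegelmann and Sontag \cite{DSS} proved $\NP$-completeness for a piecewise linear substitute of the logistic function. For sigmoid nodes, $\NP$-hardness was proved by \v{S}\'ima \cite{Sima96} under a constraint on the output node, and by Hammer \cite{Hammer} with restricted output weights and a prescribed classification accuracy. Minimizing the squared error of small sigmoid networks is also $\NP$-hard in several settings \cite{Jones,Vu,Sima02}. To the best of our knowledge, neither $\NP$-hardness nor membership in $\NP$ was known for the classification problem with unrestricted weights.

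More recently, some training problems have been shown to be as hard as solving systems of polynomial equations over the reals, that is, $\ER$-hard. Abrahamsen, Kleist and Miltzow \cite{AKM} proved this for networks whose wiring encodes the system. Hankala et al.\ \cite{HHKV} treated sigmoid and other activation functions, again with the wiring as part of the input, and Wurm \cite{Wurm} obtained related results for verification. Bertschinger et al.\ \cite{BHJMW} proved $\ER$-completeness for fully connected ReLU networks with two outputs and a hidden layer that grows with the instance. Their proof relies on piecewise linearity and leaves smooth activation functions open. Doron-Arad and Mossel \cite{DM} separated polynomial from piecewise linear activation functions for deep networks with weights of bounded bit length. In all of these results the number of nodes is unbounded, so they do not apply to the three-node network or to any other fixed architecture.

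In this paper we prove that training the three-node logistic network on Boolean examples is $\ER$-complete. Thus the hardness half of the conjecture of Blum and Rivest is true, and the membership half is false unless $\NP=\ER$. The hardness proof uses no identity of the logistic function. It applies to every tame activation function that is not piecewise linear, where tameness is a finiteness condition satisfied by all standard non-periodic activation functions. With bounded integer inputs, it also applies to every fixed architecture whose first hidden layer has at least two nodes.

The construction has two consequences for learning. First, approximating the minimum of the hinge or logistic loss is $\ER$-hard. Second, there are small samples that can be fitted only with exponentially long weights. The second statement is unconditional, and it fails for ReLU networks.

Section \ref{sec:net} defines the training problem and Section \ref{sec:act} the activation functions. Section \ref{sec:main} states the main results and outlines their proofs. Section \ref{sec:app} gives the applications, and Section \ref{sec:con} concludes. All proofs are in the appendices.

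\subsection*{Notation}

We write $|\cdot|$ for the Euclidean norm, $|\cdot|_1$ and $|\cdot|_\infty$ for the $\ell_1$ and $\ell_\infty$ norms, and $e_1,e_2,\dots$ for the standard basis. The boundary, convex hull and Lebesgue measure of a set $S$ are $\partial S$, $\conv S$ and $\vol S$. Sums of sets are Minkowski sums, and a single point counts as an interval. A point of $\R^k$ is often written as $(u,v)$ with $u\in\R^{k-1}$ and $v\in\R$, and we set
\[
\pi(u,v):=v-|u|^2 .
\]
The zero set of $\pi$ is called the paraboloid.

\section{Neural Networks and the Training Problem}
\label{sec:net}

An architecture is a tuple $\n=(n_1,\dots,n_L)$ of positive integers, the widths of the hidden layers. The input dimension $d$ is not part of the architecture. Given an activation function $\sigma:\R\to\R$, which acts on vectors coordinatewise, the network computes
\begin{equation}
\label{eq:net}
N_\sigma(x|\theta):=A_{L+1}\circ\sigma\circ A_L\circ\cdots\circ\sigma\circ A_1(x).
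\end{equation}
Here $A_l:\R^{n_{l-1}}\to\R^{n_l}$ is affine, $n_0=d$ and $n_{L+1}=1$. The parameter $\theta$ lists the coefficients of these maps, which are arbitrary real numbers.

A sample is a finite set $D\subset\Q^d\times\{-1,1\}$. The network \emph{fits} $D$ if $yN_\sigma(x|\theta)>0$ for all $(x,y)\in D$. Assigning the output $0$ to one of the two classes would make no difference, because a small change of the output bias then removes all ties.

\begin{Definition}
For fixed $\sigma$ and $\n$, the problem $\Train(\sigma,\n)$ is to decide, given $d$ and a sample $D$, whether some network \eqref{eq:net} fits $D$.
\end{Definition}

The three-node network is the case $\n=(2)$. Its output node applies a threshold or a logistic function to $N_\sigma$, so the predicted class is the sign of $N_\sigma$.

\section{Classes of Activation Functions}
\label{sec:act}

Some global assumption on $\sigma$ is needed for hardness. Consider a smooth $\sigma$ whose values on the positive integers contain every finite string of signs. One hidden node then fits every sample with distinct inputs: map the inputs linearly to distinct integers and choose the bias. We exclude such oscillation by a condition that was introduced to neural network theory by Macintyre and Sontag \cite{MacS}.

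\subsection{Tame Activation Functions}

A structure on the real field is a collection of subsets of $\R,\R^2,\dots$, called definable sets, that contains the semialgebraic sets and is closed under Boolean operations, products and coordinate projections. It is o-minimal if every definable subset of $\R$ is a finite union of intervals \cite{vdD}. A family of sets $S_\theta\subset\R^k$, indexed by finitely many real parameters, is definable if $\{(\theta,p):p\in S_\theta\}$ is definable.

\begin{Definition}
A function $\sigma:\R\to\R$ is \emph{tame} if its graph is definable in some o-minimal structure on the real field.
\end{Definition}

The following functions are tame.
\begin{itemize}
\item Semialgebraic functions: the threshold, ReLU, leaky ReLU, powers of ReLU, and the softsign $x/(1+|x|)$.
\item Functions defined using the exponential \cite{Wilkie}: the logistic function $1/(1+e^{-x})$, $\tanh$, the softplus $\log(1+e^x)$, the SiLU $x/(1+e^{-x})$, ELU and Mish.
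\item Functions in the Pfaffian closure of the real field \cite{Spe}: $\arctan$, the error function and GELU.
\end{itemize}

\subsection{Piecewise Linear and Locally Quadratic Activation Functions}

\begin{Definition}
A function $\sigma$ is \emph{piecewise linear} if it is affine on each component of the complement of a finite set of break points. It has \emph{rational coefficients} if the break points, the values at them, the slopes and the intercepts are rational.
\end{Definition}

We do not require continuity, so the threshold is included. A tame function is $C^3$ outside a finite set. If it is not piecewise linear, then $\sigma''\ne0$ on some interval where $\sigma$ is $C^3$, and this interval contains a point $t_0$ with
\begin{equation}
\label{eq:lq}
\sigma'(t_0)\neq0,\qquad\sigma''(t_0)\neq0 .
\end{equation}
Ohn and Kim \cite{OK} call functions with such a point \emph{locally quadratic}. Every tame function is thus either piecewise linear or locally quadratic. In the list above, only the threshold, ReLU and leaky ReLU are of the first kind.

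\section{Complexity of Training a Fixed Architecture}
\label{sec:main}

\subsection{The Existential Theory of the Reals}

The class $\ER$ consists of the problems that reduce to deciding whether a Boolean combination of polynomial equations and inequalities with integer coefficients has a real solution \cite{SS}. All reductions are polynomial-time many-one reductions. It is known that $\NP\subseteq\ER\subseteq\mathsf{PSPACE}$ \cite{Canny}.

We reduce from the problem ETR-INV, which is $\ER$-complete \cite{AAM}. An instance is a system of equations of the forms $X=1$, $X+Y=Z$ and $XY=1$. It is satisfiable if it has a solution with all variables in $[1/2,2]$.

\subsection{Hardness of Training}

Our main result is the following.

\begin{Theorem}
\label{thm:main}
Let $\sigma$ be tame and not piecewise linear, and let $\n$ be any architecture with $n_1\ge2$.
\begin{enumerate}[label=(\alph*)]
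\item $\Train(\sigma,\n)$ is $\ER$-hard, even when all inputs are integer vectors whose $\ell_1$ norm is at most a constant depending only on $\sigma$ and $\n$.
\item If $n_1=2$, then $\Train(\sigma,\n)$ is $\ER$-hard even when all inputs lie in $\{0,1\}^d$.
\end{enumerate}
\end{Theorem}

The condition $n_1\ge2$ cannot be dropped. For $\n=(1)$ and strictly monotone $\sigma$, the problem is linear separability. The next proposition shows that piecewise linear functions are a real exception, and that the theorem is tight in the main cases. Its proof uses standard techniques.

\begin{Proposition}
\label{prop:upper}
Fix an architecture $\n$.
\begin{enumerate}[label=(\alph*)]
\item If $\sigma$ is piecewise linear with rational coefficients, then $\Train(\sigma,\n)\in\NP$. If $\sigma$ is also continuous, then every sample that can be fitted can be fitted with rational weights of polynomial bit length.
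\item If $\sigma$ is semialgebraic over $\Q$, or if $L=1$ and $\sigma$ is the logistic function or $\tanh$, then $\Train(\sigma,\n)\in\ER$.
\end{enumerate}
\end{Proposition}

Parts (b) of the two statements answer the question of Blum and Rivest.

\begin{Corollary}
Training the three-node logistic network on Boolean examples is $\ER$-complete.
\end{Corollary}

Theorem \ref{thm:main} comes from a statement that does not mention networks. For an affine map $T:\R^d\to\R^k$ and a set $S\subset\R^k$, say that $(T,S)$ \emph{realizes} $D$ if, for all $(x,y)\in D$, we have $T(x)\in S$ exactly when $y=1$.

\begin{Theorem}
\label{thm:geo}
Let $k\ge2$ and let $\cS$ be a family of subsets of $\R^k$ that is definable in an o-minimal structure. There are a constant $R$ and a polynomial-time algorithm that maps each instance of ETR-INV to a sample $D$, with integer inputs of $\ell_1$ norm at most $R$, such that the following hold.
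\begin{enumerate}[label=(\roman*)]
\item If the instance is satisfiable, there is an affine $T:\R^d\to\R^k$ with $y\,\pi(T(x))>0$ for all $(x,y)\in D$.
\item If it is not, no pair $(T,S)$ with $T$ affine and $S\in\cS$ realizes $D$.
\end{enumerate}
\end{Theorem}

For networks we take $k=n_1$ and let $\cS$ consist of the decision regions that the later layers can form. By \eqref{eq:lq}, a network can imitate $\pi$ on any finite set, so (i) yields a network that fits $D$. Other models are handled in the same way. For example, one gated unit $\max\{p_1,0\}\,p_2-1$ equals $\kappa^2\pi(u,v)+O(\kappa^4)$ at $p_{1,2}=1\pm\kappa u+\kappa^2v/2$, so training it is $\ER$-hard too.

We now outline the proof of (ii). The first $k$ input coordinates identify the range of $T$ with $\R^k$. Each further coordinate contributes a column of $T$, which we regard as an unknown vector. An example then states that a certain linear combination of unknown vectors lies inside or outside $S$. The basic test puts the points $p+tz+t^2w\pm\tau$ on opposite sides of $S$ for several integers $t$. If $\partial S$ is curved near $p$, this forces the normal component of $w$ to be nearly a quadratic form in $z$. A chain of such tests squares a small length repeatedly and reaches a doubly exponentially small scale. At that scale the Taylor remainder is too small to affect the solvability of a system of quadratic equations, which further tests encode.

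The main difficulty is that the learner chooses $S$, whose boundary may have corners, flat parts and several nearby sheets. Tameness bounds the number of sheets, so many points of a test meet the same sheet. It also shows that all sheets near the paraboloid are well behaved over at least one cube of a fixed grid. We place a copy of the construction over every cube. For Boolean inputs we write the integers in unary. The learner may then give different weights to the bits of one integer, and we show that this only amounts to replacing $\cS$ by another definable family.

Repeated approximate squaring followed by a Taylor expansion is the method by which Miltzow and Schmiermann \cite{MiS} proved that addition together with a curved constraint is $\ER$-hard. In their setting the curve is given, and one may impose exact linear equations and range restrictions on the variables. In ours the surface is unknown, and all such control has to be obtained from labeled points.

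\section{Application to Learning Theory}
\label{sec:app}

Throughout this section, $\sigma$ and $\n$ are as in Theorem \ref{thm:main}.

\subsection{Application to Empirical Risk Minimization}

Classifiers are usually trained with a surrogate loss. Let $\ell:\R\to[0,\infty)$ be nonincreasing, with $\ell(0)>0$ and $\ell(s)\to0$ as $s\to\infty$. Examples are the hinge loss, the logistic loss, and the squared error $(1+e^{s})^{-2}$ of a logistic output node.

\begin{Theorem}
\label{thm:loss}
Given a sample $D$, it is $\ER$-hard to distinguish whether
\[
\inf_\theta\sum_{(x,y)\in D}\ell\bigl(yN_\sigma(x|\theta)\bigr)
\]
is equal to $0$ or is at least $\ell(0)$.
\end{Theorem}

Hence the optimal average loss on $m$ examples is hard to approximate already to an additive error of order $1/m$.

\subsection{Application to Weight Precision and Proper Learning}

A threshold node on $\{0,1\}^d$ never needs weights of more than $O(d\log d)$ bits \cite{MTT}. Bounds of this kind extend to piecewise linear networks; see Maass \cite{Maass} and Proposition \ref{prop:upper}(a). The weights of sigmoid networks on Boolean inputs are studied in \cite{MSS,LRWW}. We show that three such nodes can require exponentially many bits. This parallels the exponential storage needed to realize order types by coordinates \cite{GPS}.

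\begin{Theorem}
\label{thm:bits}
There is $c>0$ such that, for all large $d$, some sample of $O(d)$ examples with inputs in $\Z^d$ of bounded $\ell_1$ norm can be fitted, but every network that fits it has both of the following properties.
\begin{enumerate}[label=(\alph*)]
\item Its prediction changes within distance $2^{-2^{cd}}$ of some training input.
\item Some weight of its first layer is irrational, or is a fraction with at least $2^{cd}$ bits.
\end{enumerate}
If $n_1=2$, there is also a sample of polynomial size with inputs in $\{0,1\}^d$ that can be fitted, but only by networks satisfying (b).
\end{Theorem}

Under the uniform distribution on the first sample, an error below some $\epsilon=\Omega(1/d)$ means no error at all. So a proper learner that writes its weights as fractions cannot run in time polynomial in $d$ and $1/\epsilon$ on all realizable distributions. This would remain true even if $\mathsf{P}=\mathsf{PSPACE}$.

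\section{Conclusions}
\label{sec:con}

We determined the complexity of training the three-node logistic network. More generally, for tame activation functions and fixed architectures with $n_1\ge2$, a single interval of nonzero curvature makes training $\ER$-hard and can force exponentially long weights. Neither the size of the network nor its wiring is needed for this.

Several questions remain. Our reduction to Boolean inputs uses planar geometry and covers only $n_1=2$. For deeper logistic networks and for activation functions such as GELU, we have no matching upper bound. Our samples have extremely small margins, so the results do not address training under a margin assumption. Finally, we do not know whether it is $\ER$-hard to distinguish samples that two hidden nodes can fit from samples that a much wider fixed network cannot fit.

\appendix

\section{Proof of Theorem \ref{thm:geo}}
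\label{app:geo}

We enlarge $\cS$ by all preimages of its members under affine maps $\R^k\to\R^k$. The new family is definable and closed under taking such preimages. In this appendix, $C$ and the constants in $O(\cdot)$ depend only on $k$ and $\cS$. The reduction has finitely many such constants built in.

\subsection{Two Lemmas on Definable Families}

We use the following facts about o-minimal structures \cite[Chapters 3, 4 and 7]{vdD}, \cite[Section 4]{vdDM}.
\begin{enumerate}[label=(F\arabic*)]
\item Sets described from definable sets by first-order formulas are definable. In particular, boundaries, partial derivatives and the sets where functions are $C^3$ form definable families if the original sets and functions do.
\item For each definable family there is a number $B$ such that every member meets every line in a union of at most $B$ intervals.
\item Every definable set has a decomposition into $C^3$ cells, and a definable family has one that is uniform in the parameters. In particular, definable sets are Borel, their boundaries have empty interior, and definable sets with empty interior have measure zero.
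\end{enumerate}

If $1/r$ is a positive integer, a \emph{grid cube} is one of the open cubes of side $r$ into which the grid $r\Z^{k-1}$ divides $(0,1)^{k-1}$.

\begin{Lemma}
\label{lem:regular}
There are positive integers $B$ and $1/r$ such that for every $\eta\in(0,1)$ there is $\epsilon>0$ with the following property. For each $S\in\cS$ there is a grid cube $U$ such that:
\begin{enumerate}[label=(\alph*)]
\item the set $\{(u,v)\in\partial S:u\in U,\ |\pi(u,v)|<\epsilon\}$ is the union of the graphs of $C^3$ functions $g_1<\dots<g_l$ on $U$, where $0\le l\le B$;
\item all partial derivatives of order at most three of the functions $g_i(u)-|u|^2$ and $(g_j-g_i)^{1/3}$, $i<j$, are bounded in absolute value by $\eta$ on $U$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Put $m=k-1$ and $\Sigma=\partial S\cap\{|\pi|<\epsilon\}$. These sets form a definable family with parameters $S$ and $\epsilon$. Let $B$ be its bound from (F2). Let $\Omega$ be the set of $u\in(0,1)^m$ having a neighborhood over which $\Sigma$ is the union of at most $B$ graphs of $C^3$ functions $g_1<g_2<\cdots$. The set $\Omega$ is open. Since $\Sigma$ has empty interior, (F3) shows that $\Omega$ has full measure. The functions listed in (b) are $C^3$ on open subsets of $\Omega$, and there are at most $B^2$ of them. Let $E$ consist of the points of $(0,1)^m$ that lie outside $\Omega$ or at which a bound in (b) fails. By (F1), all these objects are definable uniformly in $S,\epsilon,\eta$.

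We first show that, for fixed $\eta$,
\begin{equation}
\label{eq:smallE}
\sup_{S\in\cS}\vol E\to0\qquad\text{as }\epsilon\to0 .
\end{equation}
Let $\psi$ be a listed function or one of its partial derivatives of order at most two, and let $a,b>0$. Each of the two sets $\{|\psi|\le a,\ \pm\partial_i\psi>b\}$ meets a line parallel to $e_i$ in $O(1)$ intervals. By the mean value theorem, each interval has length at most $2a/b$. Hence
\[
\vol\{|\partial_i\psi|>b\}\le\vol\{|\psi|>a\}+Ca/b .
\]
So if $\psi$ tends to zero in measure, uniformly in $S$, then so does $\partial_i\psi$. The listed functions are bounded by $(2\epsilon)^{1/3}$ when $\epsilon<1$. Induction on the order of the derivative gives \eqref{eq:smallE}.

Next, for $r\le1/4$, we form $E+[-r,r]^m$ by adding the segments $[-r,r]e_i$ one at a time. The intermediate sets lie in $[-1,2]^m$ and are definable uniformly in $S,\epsilon,\eta,r$. By (F2) and Fubini's theorem, each step adds volume $O(r)$. Thus
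\[
\vol(E+[-r,r]^m)\le\vol E+Cr ,
\]
where $C$ does not depend on $\epsilon$ or $\eta$. Fix $r\le1/4$ with $1/r$ an integer and $Cr<2^{-m-1}$. Given $\eta$, choose $\epsilon$ so that $\vol E<2^{-m-1}$ for all $S$. Then some $u_0\in[1/4,3/4]^m$ lies outside $E+[-r,r]^m$. The cube $u_0+(-r,r)^m$ misses $E$ and contains a grid cube $U$. The number of graphs is locally constant on $\Omega$, and hence constant on $U$.
\end{proof}

We call such a cube \emph{regular} for $S$, and we call the functions $F(u,v)=v-g_i(u)$ its \emph{sheets}. We enlarge $B$ so that it is also a bound in (F2) for $\cS$ itself. The next lemma lets finitely many examples force an unknown vector to be short, although nothing is known about $S$ far from the origin.

\begin{Lemma}
\label{lem:anchor}
For every $\rho\in(0,1)$ there is a finite set $G\subset\Q^k$, on which $\pi$ does not vanish, with the following property. If $S\in\cS$ and $z\in\R^k$ satisfy
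\begin{equation}
\label{eq:anchor}
p+jz\in S\iff\pi(p)>0\qquad\text{for all }p\in G\text{ and }j=0,\dots,B,
\end{equation}
then $|z|<\rho$.
\end{Lemma}

\begin{proof}
Let $Q=(-2,2)^k$. For $|h|=\rho/2$ let
\[
X_h=\{p\in Q:\ p+h\in Q,\ \pi(p)\pi(p+h)<0\}.
\]
The gradients of $\pi$ at the points of the paraboloid above $0,e_1,\dots,e_{k-1}$ span $\R^k$. So at one of these points, say $q$, we have $\pi(q+sh)=as-bs^2$ with $a\ne0$ and $b\ge0$. If $a<0$, then $q+sh\in X_h$ for $s$ slightly below $0$. If $a>0$, the same holds for $s$ slightly above $-1$. Thus $X_h$ is nonempty. It is defined by conditions that are open in $(p,h)$, so $\vol X_h$ is positive and lower semicontinuous in $h$. By compactness, $\vol X_h\ge c_\rho>0$ whenever $|h|=\rho/2$.

For a large integer $N$, let $G$ consist of the points $(u,v)\in Q$ with $u\in N^{-1}\Z^{k-1}$ and $v\in N^{-1}\Z+1/(2N^2)$. On $G$ we have $N^2\pi\in\Z+1/2$, so $\pi\ne0$. Let $E_j$ be the set of $p\in Q$ at which the equivalence in \eqref{eq:anchor} fails for the index $j$. By (F2), $E_j$ meets each line in $O(1)$ intervals. The length of an interval differs by at most $1/N$ from $1/N$ times the number of its points in a grid of spacing $1/N$. Replacing Lebesgue measure by grid measure in one coordinate at a time therefore gives
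\[
\vol E_j\le N^{-k}\,\#(E_j\cap G)+C/N=C/N .
\]
Choose $N$ with $2(B+1)C/N<c_\rho$.

Suppose that $|z|\ge\rho$, and put $h=\rho z/(2|z|)$. There is $p\in X_h$ such that neither $p$ nor $p+h$ lies in any $E_j$. The points
\[
p,\quad p+h,\quad p+z,\quad p+z+h,\quad\dots,\quad p+Bz,\quad p+Bz+h
\]
lie on a line in this order, and they are alternately inside and outside $S$. So $S$ meets this line in at least $B+1$ separate intervals, a contradiction.
\end{proof}

\subsection{The Basic Test}

Let $\delta=r/4$, and let $U$ be a grid cube with center $u^*$. For $b\in\{0,1\}$ define
\[
\Lambda_b=\bigl\{(u,|u|^2):\ u=u^*+b\delta e_1+\delta e,\ \ e\in\{0,e_2,\dots,e_{k-1}\}\bigr\},\qquad
d_b=e_1+2(u^*_1+b\delta)e_k .
\]
The set $\Lambda_b$ has $k-1$ points, and $d_1=d_0+2\delta e_k$. For $p\in\Lambda_b$ and real $s,s'$,
\begin{equation}
\label{eq:exact}
\pi(p+sd_b+s^2e_k+s'e_k)=s' .
\end{equation}

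The gradients $\nabla\pi(p)=(-2u,1)$ at the points of one $\Lambda_b$ are linearly independent, and those at the points of $\Lambda_0\cup\Lambda_1$ span $\R^k$. By continuity of singular values we can fix $\eta\in(0,1/k)$ so that the following holds for every grid cube. If $|\nu_p-\nabla\pi(p)|\le k\eta$ for the points $p$ concerned, then for all $z\in\R^k$,
\begin{align}
|z|&\le C\max_{p\in\Lambda_0\cup\Lambda_1}|\nu_p\cdot z|,\label{eq:span}\\
|z-(z\cdot\hat d)\hat d|&\le C\max_{p\in\Lambda_b}|\nu_p\cdot z|,\label{eq:line}
\end{align}
where $\hat d$ is a unit vector orthogonal to all $\nu_p$ with $p\in\Lambda_b$.

Fix $\epsilon$ from Lemma \ref{lem:regular} for this $\eta$. The derivatives of orders one to three of a sheet $F$ are $O(1)$, and $\nabla F(p)$ is an admissible choice of $\nu_p$. Writing $\bar z$ for the first $k-1$ coordinates of $z$, we also have
\begin{equation}
\label{eq:curv}
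-\nabla^2F(p)[z,z]\ge|\bar z|^2,\qquad |z|\le C\bigl(|\bar z|+|\nabla F(p)\cdot z|\bigr).
\end{equation}
The first inequality holds because the Hessian of $g_i$ is within $k\eta<1$ of twice the identity. The second holds because the last coordinate of $\nabla F$ is $1$.

For $z,w,\tau\in\R^k$, the \emph{test} $\Gamma_b(z,w,\tau)$ consists of the requirements
\[
p+tz+t^2w+\tau\in S,\qquad p+tz+t^2w-\tau\notin S\qquad(p\in\Lambda_b,\ \ t=1,\dots,4B+1).
\]

\begin{Lemma}
\label{lem:test}
There is $\rho_1>0$ with the following property. Suppose that $U$ is regular for $S$, that $|z|,|w|,|\tau|\le\rho_1$, and that $\Gamma_b(z,w,\tau)$ holds. Put $\mu=|z|+|w|$. Then for each $p\in\Lambda_b$ there is a sheet $F$ such that:
\begin{enumerate}[label=(\alph*)]
\item each of the following four numbers is $O(|\tau|+\mu^3)$:
\[
F(p),\qquad\nabla F(p)\cdot z,\qquad\nabla F(p)\cdot w+\tfrac12\nabla^2F(p)[z,z],\qquad\nabla^2F(p)[w,w];
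\]
\item if $\tau=w/4$, then $\nabla F(p)\cdot z$ and $\nabla F(p)\cdot w$ are $O(\mu^2)$.
\end{enumerate}
\end{Lemma}

\begin{proof}
For small $\rho_1$, the test points belonging to $p$ lie in a ball around $p$ that is contained in $\{u\in U,\ |\pi|<\epsilon\}$. For each $t$, the segment between the two test points meets $\partial S$. There are at most $B$ sheets, so one sheet $F$ satisfies
\[
F(p+tz+t^2w+s_t\tau)=0,\qquad|s_t|\le1,
\]
for five values of $t$. By Taylor's formula, with all derivatives taken at $p$, the polynomial
\[
F(p)+t\,\nabla F\cdot z+t^2\bigl(\nabla F\cdot w+\tfrac12\nabla^2F[z,z]\bigr)+t^3\,\nabla^2F[z,w]+\tfrac12t^4\,\nabla^2F[w,w]
\]
is $O(|\tau|+\mu^3)$ at these five integers. Lagrange interpolation gives the same bound for its coefficients, which proves (a).

If $\tau=w/4$, the first-order expansion gives
\[
F(p)+t\,\nabla F\cdot z+(t^2+s_t/4)\,\nabla F\cdot w=O(\mu^2)
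\]
at the same integers. Take the second divided difference over three of them. It maps $1$ and $t$ to $0$, and $t^2$ to $1$. Its weights have absolute values at most $1/2$, $1$ and $1/2$, so it maps $s_t/4$ into $[-1/2,1/2]$. Hence $\nabla F\cdot w=O(\mu^2)$. Subtracting two of the relations now gives $\nabla F\cdot z=O(\mu^2)$.
\end{proof}

\subsection{Construction of the Sample}

We first make the ETR-INV instance homogeneous. Add a variable $\xi_0$, and add a variable $X'$ for each original variable $X$. Replace the equations $X=1$, $X+Y=Z$ and $XY=1$ by
\[
(X-\xi_0)^2=0,\qquad(X+Y-Z)^2=0,\qquad(X+Y)^2=(X-Y)^2+(2\xi_0)^2,
\]
respectively. For each original variable $X$ add the equation
\begin{equation}
\label{eq:range}
(X+\xi_0)^2=(3X-3\xi_0)^2+X'^2,
\end{equation}
which says that $4(2X-\xi_0)(2\xi_0-X)=X'^2$. Denote the variables by $\xi=(\xi_0,\dots,\xi_N)$. The new system has the form
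\[
q_i(\xi):=\ell_{i0}(\xi)^2-\ell_{i1}(\xi)^2-\ell_{i2}(\xi)^2=0,\qquad i=1,\dots,J .
\]
Each $\ell_{il}$ is a linear form, possibly zero, whose integer coefficients have absolute sum at most $6$. The instance is satisfiable exactly when this system has a solution with $\xi_0=1$. The form belonging to \eqref{eq:range} is at most $17\xi_0^2-4X^2-X'^2$, because $20X\xi_0\le4X^2+25\xi_0^2$. Hence, for all $\xi$,
\begin{equation}
\label{eq:dominate}
|\xi|_\infty^2\le17\xi_0^2+\max_i|q_i(\xi)| .
\end{equation}
In particular every nonzero solution has $\xi_0\ne0$. So if the instance is unsatisfiable, $\sum_iq_i^2$ is positive on the unit sphere.

We use a special case of \cite[Theorem 1]{JPT}. If a polynomial of degree at most four in $n\ge2$ variables has integer coefficients bounded by $H$ and is positive on the unit sphere, then its minimum there is at least $(16\cdot4^n\max\{H,2n+2\})^{-n8^n}$. The coefficients of $\sum_iq_i^2$ are $O(J)$. Hence there is an absolute constant $c_0$ such that every unsatisfiable instance has
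\begin{equation}
\label{eq:gap}
\max_i|q_i(\xi)|\ge2^{-2^{c_0(N+J)}}|\xi|^2\qquad\text{for all }\xi .
\end{equation}

Let $M=c_1(N+J)$ for a large integer constant $c_1$. Let $\rho\in(0,1)$ be a small constant, and take $G$ from Lemma \ref{lem:anchor}. None of the constants $C$ below depends on $\rho$ or $c_1$, so these two can be chosen last.

We now introduce \emph{symbols}, each standing for an unknown vector of $\R^k$, and impose requirements on them. Every grid cube has its own symbols and its own copy of the following list.
\begin{itemize}
\item \emph{Chain.} The symbols are $z_0,\dots,z_{M+1}$ and $w_0,\dots,w_{M+2}$. Abbreviate $z_{j,b}=z_j+2b\delta w_j$. Require
\[
\Gamma_b(z_{j,b},\,w_{j+1},\,w_{j+1}/4)\qquad(0\le j\le M+1,\ \ b\in\{0,1\}).
\]
\item \emph{Equations.} Separately for each $b\in\{0,1\}$, take symbols $a_1,\dots,a_N$ and $c_{i1},c_{i2}$ for $i\le J$. Abbreviate $a_0=z_{M,b}$, $c_{i0}=c_{i1}+c_{i2}$ and $\ell_{il}(a)=\ell_{il}(a_0,\dots,a_N)$. Require
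\[
\Gamma_b(\ell_{il}(a),\,c_{il},\,w_{M+2})\qquad(1\le i\le J,\ \ l\in\{0,1,2\}).
\]
\item \emph{Anchors.} Require \eqref{eq:anchor} with each symbol in the place of $z$.
\end{itemize}

Each requirement says that an expression $p+\sum_s\alpha_s s$ lies inside or outside $S$, where $s$ runs over all symbols. We turn it into the example with input $(p,(\alpha_s)_s)$ and label $1$ or $-1$, respectively. These examples form $D$. The dimension and the number of examples are $O(N+J)$. Each input has $O(1)$ nonzero coordinates, taken from a fixed finite set of rationals. Multiplication by a fixed common denominator makes the inputs integer vectors of bounded $\ell_1$ norm. This scaling can be absorbed into $T$, so we ignore it below.

\subsection{Correctness of the Reduction}

\begin{proof}[Proof of Theorem \ref{thm:geo}(i)]
Let $\xi$ be a solution with $\xi_0=1$. Take $s_0>0$ and put $s_{j+1}=s_j^2$. For each grid cube and each $b$, give the symbols the values
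\[
z_j=s_jd_0,\qquad w_j=s_je_k,\qquad a_i=s_M\xi_id_b,\qquad c_{il}=s_M^2\,\ell_{il}(\xi)^2e_k .
\]
Then $z_{j,b}=s_jd_b$. These values agree with the abbreviations $a_0$ and $c_{i0}$, because $\xi_0=1$ and $q_i(\xi)=0$. By \eqref{eq:exact}, $\pi$ has the required strict sign at every test point. If $s_0$ is small enough, all symbols are so short that the same is true for the anchors. Take $T(p,\alpha)=p+\sum_s\alpha_ss$.
\end{proof}

For (ii), suppose that $(T,S')$ realizes $D$, with $S'\in\cS$. Write
\[
T(p,\alpha)=T_0(p)+\sum_s\alpha_st_s,
\]
let $W$ be the linear part of $T_0$, and put $S=T_0^{-1}(S')\in\cS$. If $Wz=0$ for a unit vector $z$, then $S+z=S$. The anchors with $j=0$ then imply \eqref{eq:anchor} for this $z$, contrary to Lemma \ref{lem:anchor}. So $W$ is invertible, and we give each symbol $s$ the value
\begin{equation}
\label{eq:value}
s=W^{-1}t_s .
\end{equation}
Then $T(p,\alpha)=T_0(p+\sum_s\alpha_ss)$, so all requirements hold for $S$. By Lemma \ref{lem:anchor}, every symbol has norm less than $\rho$. The arguments of all tests therefore have norm at most $12\rho$, which we may assume to be at most $\rho_1$. From now on we use only the symbols of one cube that is regular for $S$.

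\begin{Lemma}
\label{lem:chain}
Let $\lambda_j=\max_b|z_{j,b}|$. If $\rho$ is small enough, the chain and its anchors imply
\[
\lambda_M\le2^{-2^M},\qquad0<|w_{M+2}|\le C\lambda_M^4 .
\]
\end{Lemma}

\begin{proof}
Fix $j\le M+1$. For each $b$ and $p\in\Lambda_b$, Lemma \ref{lem:test}(b) gives the gradient $\nu_p$ of a sheet such that
\[
|\nu_p\cdot z_{j,b}|+|\nu_p\cdot w_{j+1}|\le C(\lambda_j+|w_{j+1}|)^2 .
\]
By \eqref{eq:span}, $|w_{j+1}|\le C\lambda_j^2+C|w_{j+1}|^2$. For small $\rho$ the last term is absorbed, and
\[
|w_{j+1}|\le C\lambda_j^2 .
\]
Since $z_j=z_{j,b}-2b\delta w_j$, it follows that $|\nu_p\cdot z_j|\le C(\lambda_j^2+|w_j|)$ for all $p\in\Lambda_0\cup\Lambda_1$. Using \eqref{eq:span} again gives $\lambda_j\le C(\lambda_j^2+|w_j|)$, and so $\lambda_j\le C|w_j|$ for small $\rho$.

Together these bounds give $\lambda_{j+1}\le C_0\lambda_j^2$ for $j\le M$, with a constant $C_0\ge1$. For small $\rho$ we have $C_0\lambda_0\le1/2$, and then $C_0\lambda_j\le2^{-2^j}$ by induction. Moreover $|w_{M+2}|\le C\lambda_{M+1}^2\le C\lambda_M^4$. Finally, the last chain test puts two points that differ by $w_{M+2}/2$ on opposite sides of $S$. Hence $w_{M+2}\ne0$.
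\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:geo}(ii)]
Choose $b$ with $|z_{M,b}|=\lambda_M$ and consider the equation tests for this $b$. Let $\lambda$ be the largest norm among $a_0,\dots,a_N$ and all $c_{i1},c_{i2}$. Then $0<\lambda_M\le\lambda\le2\rho$ and $|w_{M+2}|=O(\lambda^3)$. So for each test and each $p\in\Lambda_b$, some sheet makes the four numbers of Lemma \ref{lem:test}(a) of order $O(\lambda^3)$.

\emph{Step 1: at each point one sheet serves all tests.} Let $F$ and $F'$ be different sheets obtained at the same $p$ from two tests. By Lemma \ref{lem:regular}(b), $F-F'=\pm\psi^3$, where $\psi$ has derivatives bounded by $1$. Both $F(p)$ and $F'(p)$ are $O(\lambda^3)$, so $\psi=O(\lambda)$ at $p$. Differentiating $\psi^3$ gives
\[
\nabla F(p)-\nabla F'(p)=O(\lambda^2),\qquad\nabla^2F(p)-\nabla^2F'(p)=O(\lambda).
\]
The arguments of the tests are $O(\lambda)$, so exchanging $F$ and $F'$ changes each of the four numbers by $O(\lambda^3)$. We may thus use a single sheet $F_p$ at $p$.

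Put $\nu_p=\nabla F_p(p)$. Fix $p_0\in\Lambda_b$, and let $\nu=\nu_{p_0}$ and $H(z)=-\frac12\nabla^2F_{p_0}(p_0)[z,z]$. For all $i,l$ and all $p\in\Lambda_b$ we have
\begin{equation}
\label{eq:three}
\nu_p\cdot\ell_{il}(a)=O(\lambda^3),\qquad\nu\cdot c_{il}=H(\ell_{il}(a))+O(\lambda^3),\qquad H(c_{il})=O(\lambda^3).
\end{equation}

\emph{Step 2: the vectors $a_i$ are nearly collinear.} The last two relations in \eqref{eq:three} and \eqref{eq:curv} give $|c_{il}|=O(\lambda^{3/2})$. This is less than $\lambda$ for small $\rho$, so $\lambda=\max_i|a_i|$. Each variable is a fixed linear combination of the three forms of one equation \eqref{eq:range}. The first relation in \eqref{eq:three} therefore gives $\nu_p\cdot a_i=O(\lambda^3)$ for all $i$ and all $p\in\Lambda_b$. Take $\hat d$ as in \eqref{eq:line} and define $\xi_i=a_i\cdot\hat d$. For small $\rho$,
\[
a_i=\xi_i\hat d+O(\lambda^3),\qquad\lambda/2\le|\xi|_\infty\le\lambda,\qquad|\xi_0|\le\lambda_M .
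\]

\emph{Step 3: $\xi$ nearly solves the system.} Since $\nu\cdot\hat d=0$, \eqref{eq:curv} gives $H(\hat d)\ge1/C$. The middle relation in \eqref{eq:three} becomes
\[
\nu\cdot c_{il}=H(\hat d)\,\ell_{il}(\xi)^2+O(\lambda^3).
\]
As $c_{i0}=c_{i1}+c_{i2}$, we obtain $q_i(\xi)=O(\lambda^3)$ for all $i$. Now \eqref{eq:dominate} gives $\lambda^2/4\le17\lambda_M^2+C\lambda^3$, so $\lambda\le C\lambda_M$ for small $\rho$. By Lemma \ref{lem:chain},
\[
\max_i|q_i(\xi)|\le C\lambda|\xi|^2\le C\,2^{-2^M}|\xi|^2,\qquad\xi\ne0 .
\]
If $c_1$ is large enough, this violates \eqref{eq:gap}. Hence the instance is satisfiable.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}

Put $k=n_1$, and let $\cS$ be the family of the sets
\[
\{p\in\R^k:\ A_{L+1}\circ\sigma\circ\cdots\circ A_2\circ\sigma(p)>0\}.
\]
It has finitely many real parameters, so it is definable. If a network fits a sample, then $(A_1,S)$ realizes that sample for some $S\in\cS$.

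\subsection{Proof of Theorem \ref{thm:main} for Integer Inputs}

Obtaining a square from the Taylor expansion of the activation function at one point is a known technique; see \cite{MSS} and \cite[Lemma A.3]{OK}. We need a version that uses exactly $k$ nodes.

\begin{Lemma}
\label{lem:zoom}
If $T:\R^d\to\R^k$ is affine and $y\,\pi(T(x))>0$ for all $(x,y)\in D$, then some network with architecture $\n$ fits $D$.
\end{Lemma}

\begin{proof}
Take $t_0$ from \eqref{eq:lq} and put $\beta=-\sigma''(t_0)/(2k\sigma'(t_0))$. Let $E$ be a linear isometry of $\R^{k-1}$ onto $\{p\in\R^k:\sum_jp_j=0\}$. For fixed $(u,v)$ and $\kappa\to0$,
\begin{align*}
\sum_{j=1}^k\sigma\bigl(t_0+\kappa(Eu)_j+\kappa^2\beta v\bigr)-k\sigma(t_0)
&=\kappa^2\Bigl(k\beta\sigma'(t_0)v+\tfrac12\sigma''(t_0)|u|^2\Bigr)+o(\kappa^2)\\
&=-\tfrac12\sigma''(t_0)\,\kappa^2\pi(u,v)+o(\kappa^2).
\end{align*}
With $(u,v)=T(x)$, an affine function of the first hidden layer thus equals $\kappa^2\pi(T(x))+o(\kappa^2)$. In each later layer, use one node to apply
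\[
s\mapsto\frac{\sigma(t_0+s)-\sigma(t_0)}{\sigma'(t_0)}=s+o(s),
\]
and give the other nodes zero outgoing weights. The output is still $\kappa^2\pi(T(x))+o(\kappa^2)$. Since $D$ is finite, the network fits it for small $\kappa>0$.
\end{proof}

Theorem \ref{thm:main}(a) follows from Theorem \ref{thm:geo} and Lemma \ref{lem:zoom}.

\subsection{Proof of Theorem \ref{thm:main} for Boolean Inputs}
\label{app:bool}

Now $k=2$. A set $P$ \emph{cuts} a set $X$ if $X$ meets both $P$ and its complement.

\begin{Lemma}
\label{lem:convex}
There is $B$ such that every $S\in\cS$ is a Boolean combination of $B$ convex sets.
\end{Lemma}

\begin{proof}
Take a uniform cell decomposition by (F3). The cells are points, vertical intervals, and graphs of or bands between $C^3$ functions on open intervals. By (F1) and (F2), a bounded number of further subdivisions makes each of these functions convex or concave. If $g$ is convex on an interval $I$, then the sets $I\times\R$, $\{u\in I,\ v>g(u)\}$ and $\{u\in I,\ v\ge g(u)\}$ are convex. The concave case is symmetric. Every graph or band is a Boolean combination of such sets.
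\end{proof}

For a triple $\Delta_g=(0,v_{g1},v_{g2})$ of vectors in $\R^2$, let $K_g=[-1,1]v_{g1}+[-1,1]v_{g2}$. This is a parallelogram, possibly degenerate. We also regard $\Delta_g$ as a set. A sequence of triples is \emph{nested} if $\Delta_{g'}\subset K_g$ whenever $g'\ge g$. In that case $K_{g'}\subset2K_g$.

\begin{Lemma}
\label{lem:shift}
For all positive integers $B$ and $A$ there is $n$ with the following property. For every nested sequence $\Delta_1,\dots,\Delta_{n+1}$ there is a set $V\subset\Delta_1+\dots+\Delta_n$ of at most $13^B$ points such that, for every $p\in\R^2$ and any $B$ convex sets, none of these sets cuts $p+\zeta+AK_{n+1}$ for some $\zeta\in V$.
\end{Lemma}

\begin{proof}
First let $B=1$. Put $K=K_{n+1}$, and let $h_X(e)=\max_{x\in X}e\cdot x$ denote the support function of a compact set $X$. A \emph{selection} chooses one of the three entries of each of $\Delta_1,\dots,\Delta_n$. For a direction $e$, consider the selection that minimizes $e\cdot v$ in each triple, with ties broken by position. It depends only on the signs of $3n$ linear forms in $e\in\R^2$, so there are at most $12n+1$ minimizing selections. At most $(n+1)^{8A}2^n$ selections agree with a given one in fewer than $8A$ places. Choose $n$ with
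\[
(12n+1)(n+1)^{8A}2^n<3^n .
\]
Then some selection agrees with every minimizing selection in at least $8A$ places. Let $\zeta_0$ be its sum.

The maximum and minimum of $e\cdot v$ over $\Delta_g$ differ by at least
\[
\max\{|e\cdot v_{g1}|,|e\cdot v_{g2}|\}\ge h_{K_g}(e)/2\ge h_K(e)/4 .
\]
Hence $h_{\Delta_1+\dots+\Delta_n}(e)\ge e\cdot\zeta_0+2Ah_K(e)$ for all $e$. This means that $\zeta_0+2AK\subset\conv(\Delta_1+\dots+\Delta_n)$. By Carath\'eodory's theorem, each of the four corners of $\zeta_0+2AK$ is a convex combination of three points of the sum. Let $V$ consist of these points and $\zeta_0$.

Let $P$ be convex. If $P$ misses $p+\zeta+AK$ for some $\zeta\in V$, we are done. Otherwise pick a point of $P$ in each of these sets, and let $Y$ be the set of the points picked. For all $e$,
\[
h_Y(e)\ge e\cdot p+h_V(e)-Ah_K(e)\ge e\cdot(p+\zeta_0)+Ah_K(e).
\]
So $p+\zeta_0+AK\subset\conv Y\subset P$, and this set is not cut.

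For $B>1$, let $n''$ work for $(B-1,A)$, let $n'$ work for $(1,n''+2A)$, and put $n=n'+n''$. Obtain $V'$ from $\Delta_1,\dots,\Delta_{n'+1}$ and $V''$ from $\Delta_{n'+1},\dots,\Delta_{n+1}$, and put $V=V'+V''$. Choose $\zeta'\in V'$ so that the last convex set does not cut
\[
X'=p+\zeta'+(n''+2A)K_{n'+1}.
\]
Then choose $\zeta''\in V''$ so that the others do not cut $X=p+\zeta'+\zeta''+AK_{n+1}$. Nestedness gives $\zeta''\in n''K_{n'+1}$ and $K_{n+1}\subset2K_{n'+1}$. Hence $X\subset X'$, and the last set does not cut $X$ either.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
Take $B$ from Lemma \ref{lem:convex}. Let $\cS^*$ be the family of the sets
\[
\{p\in\R^2:\ p+\zeta+K\subset S\text{ for some }\zeta\in V\},
\]
where $S\in\cS$, $K$ is a possibly degenerate parallelogram, and $V$ has at most $13^B$ points. This family is definable and depends only on $\cS$. Apply Theorem \ref{thm:geo} to $\cS^*$. We get an integer $R$ and a sample $D$ with inputs $x\in\Z^d$, $|x|_1\le R$. Take $n$ from Lemma \ref{lem:shift} with $A=4R$.

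Put $m=2n+R+1$. Replace each input coordinate by a block of $2m$ bits. Let $x^\circ$ be a Boolean vector with $m$ zeros and $m$ ones in each block, and call these positions \emph{off} and \emph{on}. For each $(x,y)\in D$, put into $\widetilde D$ all pairs $(\tilde x,y)$ such that $\tilde x$ is Boolean, differs from $x^\circ$ in at most $R+2n$ positions, and has $m+x_s$ ones in block $s$ for every $s$. Since $R$ and $n$ are constants, $\widetilde D$ is computable in polynomial time. The input $x$ is an affine function of $\tilde x$. So if the instance is satisfiable, Theorem \ref{thm:geo}(i) and Lemma \ref{lem:zoom} give a network that fits $\widetilde D$.

Conversely, let $(T,S)$ realize $\widetilde D$ with $S\in\cS$, and let $t_i\in\R^2$ be the column of $T$ at position $i$. A \emph{swap} is a pair of an off position $i$ and an on position $j$ in the same block. Flipping both bits preserves the block sums and changes the value of $T$ by the \emph{swap vector} $t_i-t_j$.

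For $g=1,\dots,n+1$, consider the swaps on positions not used in earlier rounds. Choose two of them, with vectors $v_{g1}$ and $v_{g2}$, such that $K_g$ contains the vectors of all of them. If these vectors span the plane, a pair with the largest absolute determinant works, by Cramer's rule. Otherwise take a longest vector twice. The resulting sequence of triples is nested. Put $K=K_{n+1}$ and take $V$ from Lemma \ref{lem:shift}.

Call a position \emph{free} if it was not used in the first $n$ rounds. Each block has more than $R$ free positions of each kind, and all swap vectors on free positions lie in $K$. So the columns of two free positions in the same block differ by an element of $2K$. Let $t^*_s$ be the column of one free position in block $s$, and define
\[
T^*(x)=T(x^\circ)+\sum_sx_st^*_s,\qquad
S^*=\{p:\ p+\zeta+2RK\subset S\text{ for some }\zeta\in V\}\in\cS^* .
\]

We claim that $(T^*,S^*)$ realizes $D$. Let $(x,y)\in D$. Encode $x$ by a vector $\tilde x$ obtained from $x^\circ$ by flipping $|x_s|$ free positions in each block $s$. Then $T(\tilde x)-T^*(x)\in2RK$. Each $\zeta\in V$ is the sum of the vectors of at most $n$ disjoint swaps on positions that are not free. Hence $T(\tilde x)+\zeta$ is the image of an input of $\widetilde D$ with label $y$.

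If $y=-1$, every set $T^*(x)+\zeta+2RK$ contains the point $T(\tilde x)+\zeta\notin S$. So $T^*(x)\notin S^*$. If $y=1$, Lemmas \ref{lem:convex} and \ref{lem:shift} give $\zeta\in V$ such that $S$ does not cut $T(\tilde x)+\zeta+4RK$. The center of this set lies in $S$, so the whole set does. It contains $T^*(x)+\zeta+2RK$, so $T^*(x)\in S^*$. This proves the claim, and the instance is satisfiable by Theorem \ref{thm:geo}(ii).
\end{proof}

\section{Proof of Proposition \ref{prop:upper}}

We use two facts about systems of polynomial equations and weak inequalities in a fixed number of real variables, given by their full lists of integer coefficients. Solvability is decidable in polynomial time \cite{Renegar}. A solvable system has a solution of norm at most $2^{\mathrm{poly}}$, where $\mathrm{poly}$ is a polynomial in the size of the system \cite{BasuRoy}.

\begin{proof}[Proof of (a)]
Let $\omega$ be the vector of coefficients of $A_1$, and let $\vartheta$ be the vector of the other parameters. The length of $\vartheta$ is a constant. As in \cite{DSS}, guess for each example and each hidden node the break point or open linear piece in which the argument of $\sigma$ lies. The condition that the guess is correct and the network fits $D$ is a system of linear equations and strict inequalities in $\omega$. Its coefficients are polynomials of bounded degree in $\vartheta$. With a common slack $\gamma>0$ in the strict inequalities, it takes the form $P(\vartheta)\omega\ge c(\vartheta,\gamma)$.

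If this system is solvable for given $(\vartheta,\gamma)$, it has a basic solution \cite[Section 8.5]{Schrijver}. That is, there is a possibly empty square submatrix $P_{IJ}$, with determinant $\Delta\ne0$, such that the vector with $\omega_J=P_{IJ}^{-1}c_I$ and all other coordinates zero is a solution. Guess $I$ and $J$, substitute this vector using Cramer's rule, and multiply the inequalities by $\Delta^2$. Express $\gamma>0$ and $\Delta\ne0$ as $\gamma\zeta_1^2=1$ and $\Delta\zeta_2=1$. We obtain a system in the constantly many variables $\vartheta,\gamma,\zeta_1,\zeta_2$. Its degrees and bit lengths are polynomial, and it can be computed in polynomial time by interpolation. Its solvability can be checked in polynomial time, which proves membership in $\NP$.

A solution of norm at most $2^{\mathrm{poly}}$ gives a network with parameters at most $2^{\mathrm{poly}}$ and with $yN_\sigma(x|\theta)\ge\gamma\ge2^{-\mathrm{poly}}$ on $D$. If $\sigma$ is continuous, it is Lipschitz. The outputs on $D$ are then $2^{\mathrm{poly}}$-Lipschitz functions of the parameters within distance one of $\theta$. Rounding to polynomially many bits preserves the fit.
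\end{proof}

\begin{proof}[Proof of (b)]
For semialgebraic $\sigma$, introduce a variable for the value of each node on each example and write down the defining relations.

For the logistic function and $L=1$, first scale the inputs to integers. For a hidden node with weights $w_s$ and bias $w_0$, use the positive variables $X_s=e^{-w_s}$. Its value at $x$ is $1/(1+X_0\prod_{s\ge1}X_s^{x_s})$. Inverses and repeated squaring describe this value by polynomially many quadratic equations. The conditions $yN_\sigma(x|\theta)>0$ are then polynomial inequalities. The case of $\tanh$ follows from $\tanh z=2/(1+e^{-2z})-1$.
\end{proof}

\section{Proofs of Theorems \ref{thm:loss} and \ref{thm:bits}}

\begin{proof}[Proof of Theorem \ref{thm:loss}]
If a network fits $D$, multiplying $A_{L+1}$ by a large number makes the total loss arbitrarily small. If none does, every network has an example with $yN_\sigma(x|\theta)\le0$, whose loss is at least $\ell(0)$. Now apply Theorem \ref{thm:main}.
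\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bits}]
In the construction of Appendix \ref{app:geo}, keep only the chains and their anchors, and let $M$ be arbitrary. The dimension and the number of examples are $O(M)$. Take $M=\lfloor c'd\rfloor$ for a small constant $c'>0$, and pad the inputs with zeros to dimension $d$. The proof of Theorem \ref{thm:geo}(i) and Lemma \ref{lem:zoom} show that this sample can be fitted. For any network that fits it, \eqref{eq:value} and Lemma \ref{lem:chain} give a vector $w=w_{M+2}$ with
\[
w=W^{-1}t,\qquad0<|w|\le C\,2^{-2^M}.
\]
Here $W$ is a $k\times k$ submatrix and $t$ is a column of the weight matrix of $A_1$.

Consider two opposite examples of the last chain test with the same base point and the same integer parameter. Subtracting $w/2$ from the first $k$ coordinates of the positive input gives a point with the same image under $A_1$ as the negative input. Scaling the inputs to integers multiplies this displacement by a constant. This proves (a) for any $c<c'$ and large $d$.

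Suppose that the entries of $W$ and $t$ are fractions whose numerators and denominators have at most $\beta$ bits. By Cramer's rule, a nonzero coordinate of $W^{-1}t$ has absolute value at least $2^{-O(\beta)}$. Hence $\beta=\Omega(2^M)$, which proves (b).

For $n_1=2$, build the chain sample for the family $\cS^*$ and encode it by Boolean vectors as in Appendix \ref{app:bool}. The dimension is still $O(M)$, the number of examples is polynomial, and the sample can be fitted. Any network that fits it yields a pair $(T^*,S^*)$ realizing the chain sample. The columns of $T^*$ are columns of $A_1$, so the same bound on $\beta$ holds.
\end{proof}

\end{document}
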